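# PAC learning with private predictions from few hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known general methods for differentially private prediction evaluate some hypotheses from the class at the query point and release a noisy function of the values. We ask how many evaluations are needed. With one evaluation, Dagan and Feldman (2020) learn any class of VC dimension $d$ to excess error $\alpha$, with $\varepsilon$-private prediction, from $\tilde O(d/(\varepsilon\alpha^2))$ examples. With $O(\log(1/\alpha))$ evaluations, Li, Wang and Ye (2025) reach the optimal $\tilde O(d/(\varepsilon\alpha)+d/\alpha^2)$. We determine the whole trade-off. With $k$ evaluations, the worst-case sample complexity is $\tilde\Theta(d/(\varepsilon\alpha^{1+1/s})+d/\alpha^2)$, where $s$ is the largest integer with $s+\lfloor\log_2 s\rfloor\le k$. If the limit may be exceeded on 1% of the queries, the same formula holds with $s=2^k-1$. One algorithm attains both rates. It is a noisy vote in which hypotheses trained on *less* data get *more* weight. The lower bounds allow the hypotheses to be trained jointly and evaluated adaptively.

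## 1 Introduction

Let $H$ be a class of functions from a domain $X$ to $\{0,1\}$, of VC dimension $d$. A learning algorithm $\mathcal A$ receives a dataset $S$ of $n$ labeled examples and produces a random classifier, whose value at $x$ we write as $\mathcal A^S(x)$. It gives *$\varepsilon$-private prediction* [DF18] if
$$\Pr[\mathcal A^S(x)=y]\le e^{\varepsilon}\Pr[\mathcal A^{S'}(x)=y]$$
for all $x$ and $y$, whenever $S'$ is obtained from $S$ by replacing one example. Every class of finite VC dimension can be learned under this constraint. This fails if the entire classifier has to be private [ALMM19].

Private predictions are usually made by an ensemble. Several hypotheses, called teachers, are trained on separate parts of the data, and a query is answered by a noisy vote [PAEGT17, DF18, BTT18]. For error $\alpha$ in the realizable case, Dwork and Feldman [DF18] use $O(\log(1/\alpha)/\varepsilon)$ teachers and $\tilde O(d/(\varepsilon\alpha))$ examples. They also show that $\Omega(d/(\varepsilon\alpha))$ examples are necessary.

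Dagan and Feldman [DF20] gave two algorithms for the agnostic case. The first needs no ensemble. It draws one hypothesis from a uniformly stable learner and flips its answer with probability $\alpha$, which takes $\tilde O(d/(\varepsilon\alpha^2))$ examples. The second relabels the data and then trains an ensemble, which takes $\tilde O(d^2/(\varepsilon\alpha)+d/\alpha^2)$ examples. Li, Wang and Ye [LWY25] improved this to the optimal $\tilde O(d/(\varepsilon\alpha)+d/\alpha^2)$, with $O(\log(1/\alpha))$ teachers.

The single-hypothesis algorithm therefore pays an extra factor of $1/\alpha$ for privacy, while the ensembles have to store many models and run them on each query. We ask whether this tension is inherent. *How many examples does private prediction need if only $k$ hypotheses may be evaluated on a query?*

To state the question formally, call an evaluation of some $h\in H$ at the query point a *probe*. A *probe tree* is a binary decision tree whose internal nodes are probes and whose leaves are labels. A *probing learner* maps $S$ to a random probe tree $g$ and predicts $\mathcal A^S(x)=g(x)$. We require the depth of $g$ to have some finite bound that does not depend on $S$, although it may depend on $n$ and the other parameters. Training is otherwise unrestricted: the hypotheses, the order of the probes and the noise may all depend on the whole dataset. Each of the algorithms above is a probing learner, and a proper learner is a probing learner with one probe.

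### 1.1 Our contribution

Throughout, $\lambda(s):=\lfloor\log_2 s\rfloor$. Our first result is a family of algorithms indexed by an integer $s$.

**Theorem 1.** *For every class $H$ of VC dimension $d$, integer $s\ge1$ and $\alpha,\beta,\varepsilon\in(0,1)$, there is an $(\alpha,\beta)$-agnostic PAC probing learner with $\varepsilon$-private prediction and sample complexity*
$$n=O\left(s^2\cdot\frac{d\log(2s/\alpha)}{\varepsilon\,\alpha^{1+1/s}}+s^2\cdot\frac{d+\log(1/\beta)}{\alpha^2}\right).$$
*It never makes more than $s+\lambda(s)$ probes. When the dataset and the query are drawn from the same distribution, it makes at most $1+\lambda(s)$ probes except with probability $(2+\lambda(s))\alpha^{1/s}$.*

Our main technical result is that improving on the rate of algorithm $s$ takes as many probes as algorithm $s+1$ makes. This holds for both ways of counting.

**Theorem 2.** *There is a universal constant $c>0$ such that for all integers $s\ge1$ and $d\ge\log(2s)/c$, some class $H$ of VC dimension at most $d$ has the following property. Let $\varepsilon\in(0,1]$ and $0<\alpha\le(c/s)^s$. Let $\mathcal A$ be a probing learner with $\varepsilon$-private prediction that is $(\alpha,1/2)$-PAC on realizable distributions and uses*
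$$n\le\frac{c}{s^4}\cdot\frac{d}{\varepsilon\,\alpha^{1+1/s}}$$
*examples. Then:*

1. *For some dataset and query, $\mathcal A$ makes at least $s+1+\lambda(s+1)$ probes with positive probability.*
2. *For some realizable distribution, $\mathcal A$ makes at least $1+\lambda(s+1)$ probes with probability at least $1/20$ over the dataset, the query and its own randomness.*

Applying the two theorems with the same $s$, and adding the non-private lower bound $\Omega(d/\alpha^2)$, answers our question.

**Corollary 1.** *Fix $k\ge1$ and a small constant $\beta$. Let $d$ be large enough and $\alpha$ small enough in terms of $k$. In the worst case over classes of VC dimension at most $d$, the sample complexity of agnostic learning with $\varepsilon$-private prediction and $k$ probes is*
$$\frac{d}{\varepsilon\,\alpha^{1+1/s}}+\frac d{\alpha^2}$$
*up to a factor of $O_k(\log(1/\alpha))$. Here $s$ is the largest integer with $s+\lambda(s)\le k$ if the limit on probes must always hold. If it must hold with probability $0.99$ under every distribution, then $s=2^k-1$.*

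The exponent of $1/\alpha$ in the first term begins as follows.

| Number of probes $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| On every query | 2 | 2 | 3/2 | 4/3 | 4/3 | 5/4 |
| On 99% of queries | 2 | 4/3 | 8/7 | 16/15 | 32/31 | 64/63 |

To our knowledge, the only earlier bounds for a constant number of probes were the upper bound $\tilde O(d/(\varepsilon\alpha^2))$ and the lower bound $\Omega(d/(\varepsilon\alpha)+d/\alpha^2)$. We note three consequences.

- **Label flipping is optimal for one or two probes.** The first algorithm of [DF20] cannot be improved beyond logarithmic factors without a third probe. In particular, the optimal rate of [LWY25] is out of reach for proper learners. This remains true if the two constant functions are added to the class, since probing them gives no information.
- **The optimal rate needs a growing ensemble.** Suppose that $d$ is at least a large constant times $\log\log(1/\alpha)$. To match [LWY25] for all $\varepsilon$ up to $\mathrm{polylog}(1/\alpha)$ factors, $\Theta(\log(1/\alpha)/\log\log(1/\alpha))$ probes are necessary and sufficient. On typical queries the number is $(1+o(1))\log_2\log(1/\alpha)$. Both claims follow by choosing $s$ so that $\alpha^{-1/s}$ is a power of $\log(1/\alpha)$.
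- **A small additive slack does not help.** Suppose the privacy inequality holds only up to an additive $\delta\le\varepsilon\alpha$. Flipping the answer with probability $\alpha$ then gives $\varepsilon$-private prediction with the same probes and error at most $2\alpha$, so the lower bound still applies.

Theorem 2 cannot be proved by treating the teachers as black boxes, because for some classes joint training replaces the ensemble altogether. Say that $H$ has the *Radon property with parameter $r$* if for all $h_1,\dots,h_r\in H$ there is an $h\in H$ that, at every $x$, agrees with at least two of the $h_i$.

**Theorem 3.** *If $H$ has the Radon property with parameter $r$, then for every $s$ the sample complexity of Theorem 1 is achievable with a single probe, up to a factor depending only on $r$ and $s$. In particular, it is achievable by a proper learner for halfspaces in any fixed dimension.*

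**Overview of the techniques:** Put $B=\alpha^{-1/s}$ and distribute $2s-1$ votes among the teachers. The probability of answering with the minority label starts at about $\alpha$ and is multiplied by $B$ for each vote that label gets. A teacher with $w$ votes can change this probability by a factor of about $B^w$. We compensate by training it on $B^{w-1}$ times fewer examples, so that it is less likely to see any particular one. Such a teacher errs more often. The errors are harmless as long as the better-trained teachers outvote it by a sufficient margin. This condition allows the weights to double, and the doubling produces the term $\lambda(s)$.

The lower bound shows that every learner for a suitable class has this structure. A Ramsey argument attaches each useful hypothesis to one training point. The domain is rich enough that a query can toggle the hypotheses attached to a few chosen points. Privacy then forces the probe tree to tolerate such toggling, and an adversary argument bounds the depth of any tree that does so.

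Several ingredients come from earlier work. Relabeling a sample with the exponential mechanism is due to [BNS15], and amplification by subsampling to [KLNRS11]. We combine them following [DF20] and [LWY25]. In particular, the one-to-two matching of labelings is from [DF20], and scoring a labeling by a minimum over the class is in the spirit of [LWY25]. Our use of Ramsey's theorem follows [ALMM19], and hard instances along a branch of a tree appear in [FHMST24]. Theorem 3 uses iterated Radon points [CEMST96], which were applied to model aggregation in [KBMG17]. A related projection property is used for proper learning in [BHMZ20].

A different trade-off between data and evaluations is studied in [SS25]. That work counts calls to a black-box statistic on subsets of the data, whereas our learner has free access to the data.

## 2 Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$ and assume $d\ge1$. Logarithms without a base are natural. For a distribution $D$ on $X\times\{0,1\}$ and a possibly random classifier $F$, let $L_D(F)=\Pr[F(x)\ne y]$, where the probability is over $(x,y)\sim D$ and $F$. We identify a dataset with the uniform distribution on its entries, which defines $L_S$. We make the customary measurability assumptions. The domain in our lower bound is countable.

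**PAC learning:** An algorithm is $(\alpha,\beta)$-*agnostic PAC* if, for every $D$, we have $L_D(\mathcal A^S)\le\inf_{h\in H}L_D(h)+\alpha$ with probability at least $1-\beta$ over $S\sim D^n$. A distribution is *realizable* if $L_D(h)=0$ for some $h\in H$.

**Group privacy:** Iterating the definition of private prediction shows that replacing $j$ examples changes $\Pr[\mathcal A^S(x)=y]$ by a factor of at most $e^{\varepsilon j}$.

### 2.1 Technical preliminaries

**Nets:** For a distribution $P$ and a sequence $T$ of points, let $\Delta_P(T)$ be the supremum of $\Pr_{x\sim P}[h(x)\ne h'(x)]$ over pairs $h,h'\in H$ that agree on $T$. The class of XORs of two members of $H$ has VC dimension $O(d)$. The net theorem [SB14, Section 28.3] for that class, with accuracy and failure probability $\gamma/2$, gives the following.

**Lemma 1.** *There is a universal $C_0\ge1$ such that, for $\gamma\in(0,1]$, a sequence $T$ of at least $C_0d\log(2/\gamma)/\gamma$ independent draws from $P$ satisfies $\mathbb E\,\Delta_P(T)\le\gamma$.*

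The same holds for sampling from a dataset without replacement, since replacing repeated indices by new ones cannot increase $\Delta_P$.

**Growth and uniform convergence:** The next facts can be found in [SB14, Chapter 6].

**Lemma 2.** *$H$ realizes at most $(em/d)^d$ labelings of any $m\ge d$ points. There is a universal $C$ such that if $n\ge C(d+\log(1/\beta))/\alpha^2$, then with probability at least $1-\beta$ over $S\sim D^n$, the error of every $h\in H$ and the disagreement rate of every pair in $H$ differ by at most $\alpha$ between $S$ and $D$.*

**The exponential mechanism:** We use the standard bound on its expected score [MT07].

**Lemma 3.** *If $v$ is drawn from a finite set $V$ with probability proportional to $e^{-\tau\ell(v)}$, where $\tau>0$, then $\mathbb E\,\ell(v)\le\min_V\ell+(\log|V|)/\tau$.*

**Ramsey's theorem:** For every two-coloring of the $j$-element subsets of an infinite set, there is an infinite subset whose $j$-element subsets all have the same color.

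## 3 Private Prediction by a Weighted Vote

In this section we prove Theorems 1 and 3. They share a training procedure and differ in how the teachers are combined.

An *aggregation rule* maps teachers $g_1,\dots,g_J\in H$ to a random probe tree $F$. Given $\alpha\in(0,1/2]$ and numbers $K_j\ge1$ and $\rho_j\in[\alpha,1]$, we need two properties, for all teachers and all $x,y$:

- **(A1)** Replacing $g_j$ by any other member of $H$ changes $\Pr[F(x)=y]$ by a factor of at most $K_j$.
- **(A2)** $\Pr[F(x)\ne y]\le\alpha+\sum_j\rho_j\mathbf 1[g_j(x)\ne y]$.

**The algorithm:** Let $m_j=\lceil C_0\rho_jd\log(2/\alpha)/\alpha\rceil$ and $m=\sum_jm_j$.

1. Draw a uniformly random sequence of $m$ distinct indices from $[n]$. Let $T$ be the corresponding sequence of unlabeled points. Cut it into segments $T_1,\dots,T_J$ of lengths $m_1,\dots,m_J$.
2. For each labeling $v$ of $T$ realized by $H$, let $\ell(v)$ be the minimum of $L_S(h)$ over the $h\in H$ that realize $v$. Draw $v$ with probability proportional to $\exp(-\varepsilon n\,\ell(v)/4)$.
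3. For each $j$, choose $g_j\in H$ that agrees with $v$ on $T_j$, by a fixed rule that sees only $T_j$ and the labels $v$ gives it.
4. Output the aggregate $F$ of $g_1,\dots,g_J$.

For the analysis, let $\hat h$ be a hypothesis attaining $\ell(v)$.

**Lemma 4.** *Suppose that (A1) and (A2) hold and that $\Gamma:=\sum_j\rho_jK_j\ge1$. There is a universal $C$ such that for*
$$n\ge C\left(\frac{\Gamma\,d\log(2J/\alpha)}{\varepsilon\alpha}+\frac{d+\log(1/\beta)}{\alpha^2}\right)$$
*the algorithm gives $\varepsilon$-private prediction and is $((2J+4)\alpha,\beta)$-agnostic PAC. Moreover, $\Pr[g_j(x)\ne\hat h(x)]\le\alpha/\rho_j$ for each $j$, where the probability is over $S\sim D^n$, $x\sim D$ and the algorithm.*

We derive the two theorems first and prove the lemma in Section 3.3.

### 3.1 Proof of Theorem 1

We will run the algorithm with $\alpha/(2J+4)$ in place of $\alpha$, so we may assume $\alpha\le1/2$. Write $\lambda=\lambda(s)$, $J=s+\lambda$ and $B=\alpha^{-1/s}$.

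**The weights:** Let $w_1=\dots=w_s=1$. If $s\ge2$, let $w_{s+i}=2^i$ for $1\le i<\lambda$, and let $w_J=s+1-2^\lambda$, which lies in $[1,2^\lambda]$. All weights are at most $s$, and
$$\sum_{j\le J}w_j=2s-1,\qquad\qquad\sum_{i<j}w_i\ge s+w_j-2\quad\text{for }j>s.\tag{1}$$

**The rule:** Define $\varphi(W)=\frac12B^{W-s}$ for $0\le W<s$, and $\varphi(W)=1-\varphi(2s-1-W)$ for $s\le W\le2s-1$. This function is nondecreasing and satisfies
$$\tfrac12\min\{1,B^{W-s}\}\le\varphi(W)\le\min\{1,B^{W-s}\}.\tag{2}$$
Let $W_y(x)$ be the total weight of the teachers with $g_j(x)=y$. Draw $u$ uniformly from $[0,1]$, and set $F(x)=1$ exactly when $u\le\varphi(W_1(x))$. Then $\Pr[F(x)=y]=\varphi(W_y(x))$ for both labels, and $F$ needs at most $J$ probes.

Replacing $g_j$ changes $W_y(x)$ by at most $w_j$. By (2), property (A1) holds with $K_j=2B^{w_j}$.

We claim that (A2) holds with $\rho_j=B^{1-w_j}\in[\alpha,1]$. Let $W=W_{1-y}(x)$. If $W=0$, then $\varphi(W)\le B^{-s}=\alpha$. Otherwise let $j$ be the least index with $g_j(x)\ne y$. If $j\le s$, then $\rho_j=1$ and there is nothing to prove. If $j>s$, then (1) gives
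$$W\le2s-1-\sum_{i<j}w_i\le s+1-w_j,$$
so $\varphi(W)\le B^{1-w_j}=\rho_j$.

Thus $\Gamma=2JB$. Apply Lemma 4 with $\alpha/(2J+4)$ in place of $\alpha$. Since $J\le2s$ and $(2J+4)^{1/s}=O(1)$, this gives the stated sample complexity.

**Stopping early:** With probability $1-1/B$ we have $\varphi(s-1)<u\le\varphi(s)$, and then $F$ is the weighted majority. Probe the $1+\lambda$ teachers $g_s,\dots,g_J$ first. Their total weight is $s$, so if they agree, the majority is determined and we stop.

They can disagree only if one of them differs from $\hat h(x)$. By Lemma 4, each does so with probability at most $\alpha B^{w_j-1}\le1/B$. Hence more than $1+\lambda$ probes are made with probability at most $(2+\lambda)/B$. Rescaling $\alpha$ only decreases this bound. ∎

### 3.2 Proof of Theorem 3

Place $J=r^{s-1}$ teachers at the leaves of a complete $r$-ary tree with levels $1,\dots,s$, where the leaves form level 1. At each internal node, put a hypothesis given by the Radon property, chosen as a fixed function of the hypotheses at its children.

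Let $B=\alpha^{-1/s}$. Give each node at level $i$ weight $B^i$, and give each of the two constant classifiers weight 1. Let $F$ be one of these classifiers, drawn with probability proportional to its weight. It needs at most one probe. The total weight does not depend on the teachers and is at least $B^s=1/\alpha$.

If all teachers answer $y$ at $x$, then so do all nodes, and $\Pr[F(x)\ne y]\le\alpha$. Hence (A2) holds with $\rho_j=1$.

For (A1), fix $x$, $y$ and a leaf. Replacing the teacher at this leaf affects only the nodes on its path to the root. Let $Z$ be the total weight of the classifiers off this path that answer $y$, including the constant $y$.

An internal node of the path that answers $y$ has two children that answer $y$, and one of them is off the path. Charge the node to that child. If the leaf answers $y$, charge it to the constant $y$. No classifier is charged twice, and each charge is $B$ times the weight of the classifier that receives it. So the weight of label $y$ lies in $[Z,(1+B)Z]$ whichever teacher occupies the leaf. This gives $K_j=1+B$, and Lemma 4 yields the bound.

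Finally, write halfspaces in $\mathbb R^q$ as $h_w(x)=\mathbf 1[\langle w,(x,1)\rangle\ge0]$ with $w\in\mathbb R^{q+1}$. By Radon's theorem, any $q+3$ such vectors can be split into two groups whose convex hulls share a point $w$. For each $x$ and $y$ the set $\{w':h_{w'}(x)=y\}$ is convex, so $h_w(x)$ agrees with a member of each group. Thus the Radon property holds with $r=q+3$. Both constant classifiers have the form $h_w$, so the learner is proper. ∎

### 3.3 Proof of Lemma 4

**Privacy:** Fix $x$ and $y$. Let $\pi(S,T)$ be the probability that steps 2–4 give $F(x)=y$ when they use the dataset $S$ for scoring and an arbitrary sequence $T$ of $m$ points. Replacing an example of $S$ changes each score by at most $1/n$. Hence, for neighboring datasets,
$$\pi(S,T)\le e^{\varepsilon/2}\pi(S',T).\tag{3}$$

Next suppose that $T$ and $T'$ differ in one position, which belongs to segment $j$. We claim that
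$$\pi(S,T)\le4K_j\,\pi(S,T').\tag{4}$$
Let $T^-$ be the common subsequence of length $m-1$, and give its labelings scores and weights as in step 2. A labeling $v^-$ of $T^-$ has one or two extensions to $T$. Because scores are minima, the largest weight of an extension equals the weight of $v^-$. So the extensions together weigh between one and two times as much as $v^-$, and the same comparison holds for the normalizing sums.

It follows that the law of the restriction of $v$ to $T^-$ is within a factor of 2 of the law that step 2 would produce on $T^-$. This is also true for $T'$, so the two laws of the restriction are within a factor of 4 of each other. The restriction determines every teacher except $g_j$. Now (A1) gives (4).

Let $S$ and $S'$ differ at index 1. Let $\pi_0$ be the mean of $\pi(S,T)$ conditioned on step 1 not selecting this index. Index 1 occupies any given position with probability $1/n$. Replacing it there by a uniformly random unused index yields a uniformly random sequence that avoids index 1. Therefore (4) and (3) give, respectively,
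$$\Pr[\mathcal A^S(x)=y]\le\Big(1-\frac mn+\frac4n\sum_jm_jK_j\Big)\pi_0,\qquad\Pr[\mathcal A^{S'}(x)=y]\ge\Big(1-\frac mn\Big)e^{-\varepsilon/2}\pi_0.$$
We have $m\le\sum_jm_jK_j=O(\Gamma d\log(2/\alpha)/\alpha)$. For $C$ large enough, $m<n$ and $4\sum_jm_jK_j/(n-m)\le\varepsilon/2$. The first probability is then at most $e^\varepsilon$ times the second.

**Accuracy:** Fix a dataset $S$ for which the conclusion of Lemma 2 holds. There are at most $\exp(O(d\log(2J/\alpha)))$ labelings in step 2, and the least score is $\min_HL_S$. Lemma 3 gives $\mathbb E\,L_S(\hat h)\le\min_HL_S+\alpha$, and so $\mathbb E\,L_D(\hat h)\le\inf_HL_D+3\alpha$.

The hypotheses $g_j$ and $\hat h$ agree on $T_j$, so their disagreement rate under $D$ is at most $\Delta_S(T_j)+\alpha$. Lemma 1 gives $\mathbb E\,\Delta_S(T_j)\le\alpha/\rho_j$. Applying (A2) with $y=\hat h(x)$, we obtain
$$L_D(\mathcal A^S)\le\mathbb E\,L_D(\hat h)+\alpha+\sum_j\rho_j\Big(\frac\alpha{\rho_j}+\alpha\Big)\le\inf_HL_D+(2J+4)\alpha.$$

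For the last claim, when $S\sim D^n$ the points of $T_j$ are independent draws from $D$. Hence $\Pr[g_j(x)\ne\hat h(x)]\le\mathbb E\,\Delta_D(T_j)\le\alpha/\rho_j$. ∎

## 4 A Matching Lower Bound

In this section we prove Theorem 2.

### 4.1 Overview of the construction and its analysis

The target is a random infinite binary string. The positive examples are $m$ of its prefixes, numbered from longest to shortest. One negative point, on which every hypothesis is 0, carries half of the mass. A hypothesis is another string, and what matters is the length of its common prefix with the target. Independent copies of this problem supply the factor $d$.

We divide the possible lengths into $m$ cells, one around each example. Ramsey's theorem lets us choose them so that the learner almost never places a hypothesis in a cell whose example it has not seen. For simple sets $E\subseteq[m]$, the domain contains a point $z_E$ on which a hypothesis is 1 exactly when its cell is in $E$. On these points a probe tree acts as an ordinary decision tree with input $E$.

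If we remove the examples in a small set $I$, the learner can no longer tell $z_I$ from the negative point. Nor can it tell $z_{[r]\setminus I}$ from the $r$th positive example, once that example is removed too. By privacy, it must give the corresponding answers with high probability even when the examples are present. For small $n$, a union bound makes one tree satisfy many such constraints at once. Such a tree must be deep.

### 4.2 Detailed proof

**Tolerant decision trees:** Fix integers $1\le r_1<\dots<r_{s+1}\le m$. The *weight* $w(i)$ of $i\in[m]$ is the least $t$ with $i\le r_t$, and is infinite if $i>r_{s+1}$. Put
$$w(I)=\sum_{i\in I}w(i),\qquad\mathcal I_t=\{I\subseteq[m]:w(I)<t\}.$$
Consider decision trees whose input is a set $E\subseteq[m]$. Each node asks whether some $i$ belongs to $E$, or asks a dummy question whose answer is always no. We call such a tree *tolerant* if

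- it rejects every $I\in\mathcal I_{s+1}$, and
- for every $t\in[s+1]$ and $I\in\mathcal I_t$, it accepts $[r_t]\setminus I$.

**Lemma 5.** *A tolerant tree asks at least $1+\lambda(s+1)$ questions on the input $\emptyset$, and has depth at least $s+1+\lambda(s+1)$.*

*Proof.* We first bound the size of any set $Q$ that satisfies
$$w(Q\cap[r_t])\ge t\qquad\text{for all }t\in[s+1].\tag{5}$$
Order $Q$ by increasing weight, and let $\Sigma_j$ be the weight of its first $j$ elements. If $\Sigma_j\le s$, then (5) with $t=\Sigma_j+1$ shows that there is a next element and that its weight is at most $\Sigma_j+1$. Hence $\Sigma_j\le2^j-1$ up to and including the first $j$ with $\Sigma_j\ge s+1$. For this $j$ we have $2^j>s+1$, so $|Q|\ge1+\lambda(s+1)$.

Let $Q$ be the set of indices asked about on input $\emptyset$, which is rejected. Each input $[r_t]\setminus Q$ follows the same path and is rejected too. By tolerance, $Q\cap[r_t]\notin\mathcal I_t$, which is (5). This proves the first claim.

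For the second claim, answer yes for the first $s$ distinct indices of weight 1 that the tree asks about, and no for everything else. Let $P$ and $Q$ be the sets of indices answered yes and no. The input $P$ follows this path and has weight at most $s$, so the path rejects. Since $P\subseteq[r_1]$, each input $[r_t]\setminus Q$ also follows the path, and again (5) holds. Taking $t=1$ shows that an index of weight 1 was answered no, so $|P|=s$. The path therefore has length at least $s+1+\lambda(s+1)$. ∎

**A consequence of Ramsey's theorem:** The next lemma will keep hypotheses out of the cells of unseen examples.

**Lemma 6.** *For each $A\subset\mathbb N$ with $|A|\le n$, let $\mu_A$ be a measure on $\mathbb N$, and suppose that the total masses are bounded by a common finite number. For every $\eta>0$ there is an infinite $\Lambda\subseteq\mathbb N$ such that $\mu_A([u,u'))\le\eta$ whenever $A\subset\Lambda$, $|A|\le n$, $u<u'$ belong to $\Lambda$, and $[u,u']\cap A=\emptyset$.*

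*Proof.* For each $0\le i\le j\le n$, color the $(j+2)$-element subsets of $\mathbb N$ as follows. Let $u$ and $u'$ be the elements of ranks $i+1$ and $i+2$, and let $A$ consist of the others. Call the subset heavy if $\mu_A([u,u'))>\eta$, and light otherwise. Repeated use of Ramsey's theorem gives an infinite $\Lambda$ on which all these colorings are constant.

Suppose that the coloring for $(i,j)$ is heavy on $\Lambda$. For any $L$, we can choose $A\subset\Lambda$ with $i$ elements below and $j-i$ elements above a run of $L+1$ other elements of $\Lambda$. This run defines $L$ disjoint intervals, each of $\mu_A$-measure more than $\eta$. For large $L$ this contradicts the bound on the total mass. So all the colorings are light on $\Lambda$. ∎

**The class:** Let $q=2s+2$, let $v_0=O(\log(2s))$ be the largest integer with $2^{v_0}\le qv_0+1$, and let $p=\lfloor d/v_0\rfloor$. A point of the domain is a pair $(b,U)$, where $b\in[p]$ is its *block* and $U$ is a set of at most $q$ finite binary strings. For every tuple $\xi=(\xi_1,\dots,\xi_p)$ of infinite binary strings, $H$ contains the function
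$$h_\xi(b,U)=\big|\{u\in U:u\text{ is a prefix of }\xi_b\}\big|\bmod2.$$

Any $v$ points in block $b$ involve at most $qv$ strings. Their labels are determined by the longest of these strings that is a prefix of $\xi_b$, if there is one. So they have at most $qv+1$ labelings, and can be shattered only if $v\le v_0$. The VC dimension of $H$ is therefore at most $pv_0\le d$. Every hypothesis is 0 at the point $\bot:=(1,\emptyset)$.

**Parameters:** Let $C_1=e^4\exp(4e^4)$ and $C_2=4608\,C_1$. Define
$$N=(C_2s^2\alpha)^{-1/s},\qquad M_t=\left\lceil\frac{N^t}{s+1}\right\rceil\quad(t\in[s+1]),\qquad m=2M_{s+1}.$$
Then $N\ge\alpha^{-1/s}/(3C_2)$ and $m\ge N/(C_2s^3\alpha)$. If $c$ is small enough, the assumptions of Theorem 2 imply $p\ge d/(2v_0)$ and
$$N\ge4(s+1),\qquad\varepsilon n\le pm.\tag{6}$$
In particular, $M_t\le2N^t/(s+1)$ and $M_{t+1}\ge2M_t$.

Fix a learner $\mathcal A$ as in the theorem, and let $K\ge1$ bound the number of probes in its trees. Put $\eta=e^{-\varepsilon n}2^{-m}/(40(s+2)^2)$.

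**Choosing the cells:** Let $\omega=(\omega_1,\dots,\omega_p)$ consist of independent uniformly random infinite strings. Write $\omega_b|_a$ for the prefix of $\omega_b$ of length $a$. For $f=h_\xi$, let $\theta_b(f)\in\mathbb N\cup\{\infty\}$ be the length of the longest common prefix of $\xi_b$ and $\omega_b$.

A *shape* $\sigma$ is a sequence of $n$ entries, each of which is either $\bot$ or a pair $(b,a)\in[p]\times\mathbb N$. Together with $\omega$ it defines a dataset $S(\sigma,\omega)$. An entry $\bot$ becomes the point $\bot$ with label 0, and an entry $(b,a)$ becomes the point $(b,\{\omega_b|_a\})$ with label 1. Let $A(\sigma)$ be the set of lengths $a$ that occur in $\sigma$. For $Z\subseteq\mathbb N$, define
$$\mu_A(Z)=\sum_{\sigma:\,A(\sigma)=A}\ \mathbb E\,\big|\{(f,b):f\text{ is a probe of }g,\ \theta_b(f)\in Z\}\big|,$$
where the expectation is over $\omega$ and the tree $g$ that $\mathcal A$ outputs on $S(\sigma,\omega)$. Each $\mu_A$ has total mass at most $(pn+1)^npK$.

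Take $\Lambda$ from Lemma 6. By passing to a subset, assume that its elements are at least $\log_2(K/\eta)$ apart. For each block $b$, choose elements
$$u_{b,0}>a_{b,1}>u_{b,1}>a_{b,2}>\dots>a_{b,m}>u_{b,m}$$
of $\Lambda$, so that the ranges $[u_{b,m},u_{b,0}]$ of different blocks are disjoint. *Cell $i$* of block $b$ is the interval $[u_{b,i},u_{b,i-1})$.

**The distribution:** Let $x_{b,i}=(b,\{\omega_b|_{a_{b,i}}\})$, so that $f(x_{b,i})=\mathbf 1[\theta_b(f)\ge a_{b,i}]$. The distribution $D_\omega$ gives mass $1/2$ to $(\bot,0)$ and mass $1/(2pm)$ to each $(x_{b,i},1)$. It is realized by $h_\omega$. A sample from $D_\omega^n$ has the form $S(\sigma,\omega)$ for a random shape $\sigma$ independent of $\omega$.

**Test points:** Fix a block $b$. For $E\subseteq[m]$, let $\partial E$ be the set of $j\in\{0,\dots,m\}$ for which exactly one of $j$ and $j+1$ lies in $E$. If $|\partial E|\le q$, then
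$$z_E=\big(b,\{\omega_b|_{u_{b,j}}:j\in\partial E\}\big)$$
is a point of the domain. The parity telescopes, so $f(z_E)=1$ exactly when $\theta_b(f)$ lies in a cell of block $b$ whose index is in $E$.

Given a probe tree $g$, define a decision tree $\bar g$ of the same form. Replace a probe $f$ by the question "is $i\in E$?" if $\theta_b(f)$ lies in cell $i$ of block $b$, and by a dummy question if it lies in none of these cells. Then $\bar g(E)=g(z_E)$ whenever $z_E$ is defined. This covers all inputs in the definition of tolerance, because the sets $I$ there have at most $s$ elements. Also, $\bar g$ follows the same path on $\emptyset$ as $g$ does on $\bot$.

**Lemma 7.** *Draw $\omega$, then $S\sim D_\omega^n$, and let $g$ be the output of $\mathcal A$ on $S$. Independently draw $b$ uniformly from $[p]$, and each $r_t$ uniformly from $\{M_t+1,\dots,2M_t\}$. Then $\bar g$ is tolerant with probability at least $1/10$.*

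*Proof of Theorem 2.* By Lemmas 5 and 7, there is an $\omega$ for which, with probability at least $1/10$, the tree $g$ has depth at least $s+1+\lambda(s+1)$ and makes at least $1+\lambda(s+1)$ probes on $\bot$. The long path in the proof of Lemma 5 is followed by the input $P$, and hence by the query $z_P$. This gives the first claim. A query drawn from $D_\omega$ equals $\bot$ with probability $1/2$, which gives the second. ∎

*Proof of Lemma 7.* Write $S=S(\sigma,\omega)$. For $I\subseteq[m]$, let $n_I$ be the number of entries of $S$ whose point is $x_{b,i}$ for some $i\in I$. Let $S^I$ be obtained by replacing these entries with $(\bot,0)$.

*Step 1: the cells of removed examples are empty.* Call a tree *$I$-bad* if it has a probe $f$ such that $\theta_b(f)$ is at least $u_{b,0}$ or lies in cell $i$ of block $b$ for some $i\in I$. Let $\nu_I$ be the probability, given $\omega$, $\sigma$ and $b$, that the output of $\mathcal A$ on $S^I$ is $I$-bad.

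Fix $\sigma$ and $b$, and average over $\omega$. For $i\in I$, no length that occurs in $S^I$ lies in $[u_{b,i},u_{b,i-1}]$. By the choice of $\Lambda$, cell $i$ contains some $\theta_b(f)$ with probability at most $\eta$.

Moreover, $S^I$ depends on $\omega_b$ only through its first $a_{b,1}$ bits. Each probe therefore satisfies $\theta_b(f)\ge u_{b,0}$ with probability at most $2^{a_{b,1}-u_{b,0}}\le\eta/K$. Altogether,
$$\mathbb E_\omega\,\nu_I\le(|I|+1)\eta.\tag{7}$$

*Step 2: privacy transfers accuracy to the test points.* Condition on $\omega,\sigma,b$ and $r_1,\dots,r_{s+1}$. For a point $z$ in the support of $D_\omega$, let $\mathrm{err}(z)$ be the probability that $g$ mislabels $z$.

In a tree that is not $I$-bad, every probe is 0 on $z_I$, as it is on $\bot$. Use group privacy at $z_I$ to pass from $S$ to $S^I$, then replace $z_I$ by $\bot$, and then use group privacy at $\bot$ to return to $S$. For $I\in\mathcal I_{s+1}$ this gives
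$$\Pr_g[g(z_I)=1]\le e^{2\varepsilon n_I}\,\mathrm{err}(\bot)+e^{\varepsilon n}\nu_I.\tag{8}$$

Now let $I\in\mathcal I_t$ and $I'=I\cup\{r_t\}$. In a tree that is not $I'$-bad, every probe has the same value on $z_{[r_t]\setminus I}$ as on $x_{b,r_t}$. The same three steps, passing through $S^{I'}$, give
$$\Pr_g[g(z_{[r_t]\setminus I})=0]\le e^{2\varepsilon n_{I'}}\,\mathrm{err}(x_{b,r_t})+e^{\varepsilon n}\nu_{I'}.\tag{9}$$

Define
$$Y=\sum_{t=1}^{s+1}N^{1-t}\sum_{I\in\mathcal I_t}e^{2\varepsilon n_{I\cup\{r_t\}}},\qquad V=N^s\,\mathrm{err}(\bot)+\sum_{t=1}^{s+1}N^{t-1}\,\mathrm{err}(x_{b,r_t}).$$
Summing (8) and (9) over all the constraints in the definition of tolerance, we get
$$\Pr_g[\bar g\text{ is not tolerant}]\le YV+R,\tag{10}$$
where $R$ collects the terms involving $\nu$. There are at most $(s+2)2^m$ such terms, each for a set of size at most $s+1$. By (7) and the choice of $\eta$, we have $\mathbb E\,R\le1/40$.

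*Step 3: bounding $Y$.* Condition on $b$ and the $r_t$ only. For a fixed set $I$, the count $n_I$ is binomial with parameters $n$ and $|I|/(2pm)$. Using $e^{2\varepsilon}-1\le7\varepsilon$ and (6),
$$\mathbb E\,e^{2\varepsilon n_I}\le\exp\left(\frac{7\varepsilon n|I|}{2pm}\right)\le e^{4|I|}.$$
At most $r_j\le4N^j/(s+1)$ indices have weight $j$, so $\sum_{i\le r_{s+1}}N^{-w(i)}\le4$. Hence, for each $t$,
$$N^{1-t}\sum_{I\in\mathcal I_t}e^{4|I|}\le\sum_{I\subseteq[r_{s+1}]}e^{4|I|}N^{-w(I)}=\prod_{i\le r_{s+1}}\big(1+e^4N^{-w(i)}\big)\le\exp(4e^4).$$
Adding $r_t$ to $I$ costs one more factor of $e^4$. Thus $\mathbb E\,Y\le(s+1)C_1$.

*Step 4: bounding $V$.* Let $G$ be the event that $L_{D_\omega}(\mathcal A^S)\le\alpha$. It depends only on $\omega$ and $\sigma$, and has probability at least $1/2$. On $G$ we have $\mathrm{err}(\bot)\le2\alpha$, and the errors at the $pm$ positive points sum to at most $2pm\alpha$. Averaging over $b$ and $r_t$,
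$$\mathbb E_{b,r_t}\,\mathrm{err}(x_{b,r_t})\le\frac{2m\alpha}{M_t}\le8\alpha N^{s+1-t}.$$
It follows that $\mathbb E[V\mathbf 1_G]\le9(s+1)\alpha N^s$.

*Step 5: conclusion.* By Markov's inequality, with probability at least $\frac12-\frac18-\frac18=\frac14$ the event $G$ occurs, $Y\le8(s+1)C_1$, and $V\le72(s+1)\alpha N^s$. In that case
$$YV\le576\,C_1(s+1)^2\alpha N^s=\frac{576\,C_1(s+1)^2}{C_2s^2}\le\frac12.$$
By (10), the tree $\bar g$ is tolerant with probability at least $\frac14\cdot\frac12-\mathbb E\,R\ge\frac1{10}$. ∎

## 5 Conclusions and open problems

We have determined, up to logarithmic factors, how the worst-case sample complexity of private prediction depends on the number of hypotheses evaluated per query. Label flipping and the optimal-rate ensemble are the two ends of one family of weighted votes. No use of joint training or adaptive probing improves on this family for all classes.

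Individual classes can behave better, as halfspaces do in Theorem 3. We do not have a characterization of the classes for which one probe gives a nearly optimal rate. Also, our hard class depends on $s$, and the construction needs $d$ to be at least of order $\log s$. It is open whether a single class of finite VC dimension forces a polynomial overhead in $1/\alpha$ for every fixed number of probes.

The lower bound uses an infinite domain. Some largeness is unavoidable, since for a finite class the exponential mechanism needs one probe and has privacy cost $O(\log|H|/(\varepsilon\alpha))$ [KLNRS11]. It would be useful to know how large a finite class must be before the trade-off appears.

Finally, private prediction protects only the returned label. The number of probes made under early stopping depends on the data, so a user who can time the answer sees more. We leave open the cost of typical queries when this number must be private as well.
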